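\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Tame minimum time functions for analytic affine control systems: mechanical systems and the nondegenerate limit case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider real analytic control-affine systems with at least two independent inputs ranging in a Euclidean ball. In two situations we prove that the minimum time function is definable in an o-minimal structure, provided the minimizers have bounded duration and stay in a compact set. The first situation contains all fully actuated mechanical systems, such as the controlled Kepler problem. The second is that of double-input systems of step two, away from the diagonal, under a corank one assumption on the extremals through the limit locus. This assumption follows from the transversality condition of Orieux and Roussarie. In the second situation the extremal flow itself need not be definable. A polynomial example shows that the corank assumption cannot be dropped.
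\end{abstract}

\section*{Introduction}
Steering a mechanical system in minimum time with a bounded force leads to a control-affine system whose control lies in a ball. Its extremals solve a Hamiltonian system which is singular along a submanifold $\Sigma$ of the cotangent bundle. With two inputs, $\Sigma$ splits into three parts $\Sigma_-$, $\Sigma_+$ and $\Sigma_0$ \cite{CD}. Near $\Sigma_-$, Agrachev and Biolo \cite{AB} proved that the extremals form a continuous flow. Caillau, F\'ejoz, Orieux and Roussarie \cite{CFOR} stratified this flow and found its logarithmic singularities by means of a $C^\infty$ normal form. Orieux and Roussarie \cite{OR} then desingularized the limit case $\Sigma_0$ under a transversality condition.

These results describe one passage near $\Sigma$. An optimal synthesis requires comparing all the extremals joining two points, and smooth normal forms do not prevent two families of extremals from exchanging optimality infinitely often. This leaves two questions for analytic systems:

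-- Is the minimum time function smooth on the pieces of a finite stratification?

-- Is the limit case an obstruction?

\noindent For polyhedral control sets and for quadratic costs, such stratifications have been obtained from subanalyticity \cite{Br,Su,Ag,Tr}. With a ball, logarithms appear, and the expansions containing them may diverge (example \ref{ex1}). So neither subanalytic nor log-exp geometry applies directly.

Theorem \ref{main} answers the first question positively, under a compactness assumption on the minimizers, for all fully actuated mechanical systems. Away from the diagonal it also does so for double-input systems of step two whose limit case is nondegenerate, in particular for the analytic systems satisfying the assumptions of \cite{OR}. The extremal flow oscillates without bound near $\Sigma_+$ and near the transverse points of $\Sigma_0$, but the optimal extremals stay uniformly away from these points. A degenerate limit case, on the other hand, can be a true obstruction (example \ref{ex2}).

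Several ideas in the proof have earlier sources. Obtaining compactness of the optimal covectors from Goh-type conditions is Agrachev's strategy in sub-Riemannian geometry \cite{Ag}. The Lorentzian form of the extremal equations appears in \cite{AB}, and we parametrize passages near $\Sigma$ by Shilnikov's boundary value problem \cite{Sh}. These passages are resonant, so the o-minimality theorem of Kaiser, Rolin and Speissegger for non-resonant planar saddles \cite{KRS} does not cover them, and we prove the statement we need. That proof combines Lion's criterion \cite{Li}, Ilyashenko's use of the Phragm\'en--Lindel\"of principle \cite{Il} (see \cite{Mo} for several variables), flags of scales as in log-exp geometry \cite{LR}, and an invariant modelled on weighted resolution of singularities \cite{ATW}.

\section{Setting}
Let $M$ be a real analytic manifold of dimension $n$, and let $F_0,\dots,F_m$ be analytic vector fields. Throughout, $m\ge2$ and $F_1,\dots,F_m$ are everywhere linearly independent. Consider
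\begin{equation}\label{Tmin}
\begin{cases}
\dot x=F_0(x)+u_1F_1(x)+\dots+u_mF_m(x),\qquad u_1^2+\dots+u_m^2\le1,\\
x(0)=x_0,\quad x(t_f)=x_f,\quad t_f\to\min,
\end{cases}
\end{equation}
and denote the infimum by $V(x_0,x_f)$. For $z\in T^*M$ set
\[H_i=\langle z,F_i\rangle,\quad F_{ij}=[F_i,F_j],\quad H_{ij}=\langle z,F_{ij}\rangle,\quad h=(H_1,\dots,H_m),\quad\rho=|h|.\]
An \emph{extremal} is a nonvanishing solution of $\dot z=\vec H_0+\sum u_i\vec H_i$ with $u\cdot h=\rho$. By the Maximum Principle, every minimizer is the projection of an extremal. Along an extremal $H_0+\rho$ is constant, and
\begin{equation}\label{dh}
\dot\rho=\sum_iu_iH_{0i},\qquad \dot H_j=H_{0j}+\sum_iu_iH_{ij}.
\end{equation}
We write this as $\frac{d}{dt}(\rho,h)=\Lambda(z)(1,u)$. The matrix $\Lambda$ is skew-symmetric for the Lorentz form $\rho^2-|h|^2$. The singular locus is $\Sigma=\{z\ne0,\ h=0\}$.

\begin{definition}
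A point of $\Sigma$ is \emph{simple} if, at this point and at all nearby points of $\Sigma$, the matrix $\Lambda$ has rank two and a pair of nonzero real eigenvalues.
\end{definition}

For a fully actuated mechanical system $\ddot q=f(q,\dot q)+\sum u_if_i(q)$, where $(f_i)$ is a frame, all points of $\Sigma$ are simple. Indeed $H_{ij}=0$ for $i,j\ge1$, and $(H_{01},\dots,H_{0m})\neq0$ on $\Sigma$.

When $m=2$, let $\Sigma_-$, $\Sigma_0$, $\Sigma_+$ be the parts of $\Sigma$ where
\[\zeta=H_{12}^2-H_{01}^2-H_{02}^2\]
is negative, zero and positive. The simple points are those of $\Sigma_-$. The step two assumption is
\begin{equation}\label{B}
F_1,\ F_2,\ F_{01},\ F_{02},\ F_{12}\ \text{ span } TM.\tag{B}
\end{equation}
It is weaker than assumption (A) of \cite{OR}, which asks that the first four fields be a frame. Under (B), $H_{12}\ne0$ on $\Sigma_0\cup\Sigma_+$. The singular control $e=(-H_{02},H_{01})/H_{12}$ is therefore defined there, and $|e|=1$ on $\Sigma_0$. The generic condition of \cite{OR} is the transversality
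\begin{equation}\label{G}
d\zeta\,(\vec H_0+e_1\vec H_1+e_2\vec H_2)\ne0\quad\text{on }\Sigma_0.\tag{G}
\end{equation}
We need less.

\begin{definition}
A \emph{stationary lift} of a trajectory with control $u$ is a solution of $\dot z=\vec H_0+\sum u_i\vec H_i$ over it along which $h=(u\cdot h)u$ and $H_0+u\cdot h$ is constant. An extremal has \emph{corank one} if all stationary lifts of its projection are multiples of it.
\end{definition}
Our nondegeneracy assumption is
\begin{equation}\label{N}
\text{every extremal of positive duration meeting $\Sigma_0$ but not $\Sigma_+$ has corank one.}\tag{N}
\end{equation}
Proposition \ref{GN} shows that (B) and (G) imply (N).

Recall that an o-minimal structure is a family of subsets of the spaces $\R^k$, called definable. It contains the semialgebraic sets, it is stable under Boolean operations, products and projections, and its subsets of $\R$ have finitely many connected components. Its stratification properties are proved in \cite{DM}. On compact parts of analytic manifolds, definability is read in charts.

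Fix a compact subanalytic set $Z\subset M\times M$ and $\bar t>0$, and put $Z'=Z\cap\{V\le\bar t\}$. We assume that
\begin{equation}\label{Cp}
\text{each pair in $Z'$ has a minimizer, and all these minimizers lie in one compact set.}\tag{C}
\end{equation}
By Filippov's theorem, (C) holds for complete systems. In the Kepler and restricted three-body problems, it asks that the minimizers keep away from collisions.

\begin{theorem}\label{main}
There is an o-minimal structure $\mathfrak R$, independent of the system, with the following property. Let \eqref{Tmin} be analytic and satisfy {\rm(C)}, and assume one of the following:
\begin{itemize}
\item[\rm(I)] all points of $\Sigma$ are simple;
\item[\rm(II)] $m=2$, {\rm(B)} and {\rm(N)} hold, and $Z$ does not meet the diagonal.
\end{itemize}
Then $Z'$, the function $V|_{Z'}$ and the family of minimizers joining the pairs of $Z'$ are definable in $\mathfrak R$. In particular, for every finite $r$, the set $Z'$ has a finite $C^r$ Whitney stratification such that, on each stratum, $V$ is $C^r$ and the number of minimizers, finite or infinite, is constant.
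\end{theorem}

Hence, within $Z'$, the level sets of $V$ and the set of pairs with several minimizers are finitely triangulable. The level sets have finitely many topological types, and the number of minimizers is uniformly bounded where it is finite.

\section{Formulation with a regularized time}
Add a variable $P_0$, set $P=(P_0,h)$, and consider the analytic vector field
\begin{equation}\label{reg}
z'=P_0\vec H_0+\sum_{i\ge1} H_i\vec H_i,\qquad P_0'=\sum_{i\ge1} H_iH_{0i},\qquad t'=P_0 .
\end{equation}
It satisfies $P'=\Lambda(z)P$, so it preserves the cone $P_0=\rho>0$. On this cone its orbits are the extremals which avoid $\Sigma$. We treat simple points first, for any $m$, and then the two remaining cases for $m=2$.

\subsection{The case $\Sigma_-$}
Let $\Omega$ be the open set of nonzero covectors which are outside $\Sigma$ or simple. At a simple point, $\Lambda$ has two null eigenvectors $n_\pm$ with eigenvalues $\pm\lambda$, $\lambda>0$. Its kernel is their orthogonal, which is spacelike. Thus $\Lambda(1,u)\ne0$ for $|u|\le1$. Under this condition, \cite[Theorem 3.4]{AB} states that locally there is a unique extremal through each point, that it depends continuously on this point, and that it meets $\Sigma$ at most once. So the extremals in $\Omega$ form a continuous flow $\Phi$, defined on an open subset of $\R\times\Omega$.

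\begin{theorem}\label{flow}
For an analytic system, the flow $\Phi$ on $\Omega$ is definable in $\mathfrak R$ on every compact subanalytic subset of its domain.
\end{theorem}

The structure $\mathfrak R$ is the one generated by the following functions. In the rest of this subsection vectors carry the maximum norm, and holomorphic functions are real at real points.

\begin{definition}\label{dulac}
A function $f(S,y)$, analytic near $[0,\infty)\times[-1,1]^k$, is a \emph{Dulac function} if there are $A,\delta>0$ and a complex neighborhood $Y$ of the cube with the following properties.
\begin{itemize}
\item[--] $f$ extends holomorphically to $\{|\Im S|<\delta\Re S,\ \Re S>1/\delta\}\times Y$.
\item[--] For each integer $N\ge2$ there is a function $f_N(S,y,w)$, holomorphic for $S\in\C$, $y\in Y$, $|w|<(N+|S|)^{-A}$ and bounded by $(N+|S|)^A$, such that on the above sector
\[|f(S,y)-f_N(S,y,e^{-S})|\le e^{-N\Re S}\qquad\text{whenever } N\le e^{\delta\Re S}.\]
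\end{itemize}
\end{definition}

We always take $\delta$ so small that the left side is defined. An error $Ce^{-(\kappa N-C)\Re S}$ with $\kappa>0$ suffices, since one can replace $N$ by a fixed multiple. By Liouville's theorem, the Taylor coefficients of $f_N$ in $w$ are polynomials in $S$. By Cauchy's estimates, derivatives of Dulac functions are Dulac functions. Examples are $e^{-S}$ and the analytic functions of $y$ alone.

\begin{theorem}\label{omin}
The structure $\mathfrak R$ generated by the Dulac functions on the sets $[0,\infty)\times[-1,1]^k$ is o-minimal.
\end{theorem}

\subsubsection{Proof of theorem \ref{flow}}
Let $\bar z$ be simple. Complete $(h,t)$ into analytic coordinates centered at $(\bar z,0)$, and let $\xi$ collect all of them except $h$. Decompose $P$ along $n_-$, $n_+$ and $\ker\Lambda$, all taken at $(h,\xi)=(0,\xi)$. The components $(a,b,\eta)$ can be normalized so that the cone is $\{ab=\sum\eta_i^2,\ a,b\ge0\}\setminus\{0\}$. After division by $\lambda(\xi)$, the field \eqref{reg} reads
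\begin{equation}\label{nf}
a'=-a+Q_1,\qquad b'=b+Q_2,\qquad\eta'=Q_3,\qquad\xi'=Q_4,
\end{equation}
with $Q_1,Q_2,Q_3=O(|P|^2)$ and $Q_4=O(|P|)$. Call $s$ the time of \eqref{nf}. On the cone, $t'\asymp|P|\asymp a+b$.

\begin{lemma}\label{passage}
After a dilation of $P$ and $\xi$, the following holds. For $S\ge0$ and $y=(y_1,\dots,y_4)$ in the unit cube, system \eqref{nf} has exactly one solution on $[-S,S]$ with $|P|\le3e^{|s|-S}$, $|\xi|\le3$ and
\[a(-S)=y_1,\qquad b(S)=y_2,\qquad\eta(0)=e^{-S}y_3,\qquad\xi(0)=y_4.\]
Its values at $s=0$ and $s=\pm S$ are Dulac functions of $(S,y)$.
\end{lemma}

\begin{proof}
Substitute $(\kappa^2P,\kappa\xi)$ for $(P,\xi)$ with $\kappa$ small. The majorant series of the $Q_i$ become arbitrarily small on any given polydisc. The problem is the fixed point equation
\begin{equation}\label{fix}
\begin{aligned}
a&=y_1e^{-s-S}+\int_{-S}^se^{\sigma-s}Q_1\,d\sigma,&\qquad \eta&=y_3e^{-S}+\int_0^sQ_3\,d\sigma,\\
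b&=y_2e^{s-S}+\int_S^se^{s-\sigma}Q_2\,d\sigma,& \xi&=y_4+\int_0^sQ_4\,d\sigma.
\end{aligned}
\end{equation}
Let $y$ and $S$ be complex, with $|y|<2$ and either $|\Im S|<\Re S$ or $|S|<1$. On the segment $[-S,S]$ put $\chi=e^{|\Re s|-\Re S}$ and $\|\phi\|_d=\sup|\phi|/\chi^d$. Two properties hold, uniformly in $S$:
\begin{itemize}
\item[(a)] $\|\phi\psi\|_{d+d'}\le\|\phi\|_d\|\psi\|_{d'}$ and $\|\phi\|_d\le C\|\phi\|_{d+1}$;
\item[(b)] the integral operators for $a,b,\eta$ are bounded from $\|\cdot\|_2$ to $\|\cdot\|_1$, and the one for $\xi$ is bounded from $\|\cdot\|_1$ to $\|\cdot\|_0$.
\end{itemize}
So \eqref{fix} is a contraction of the ball $\|P\|_1,\|\xi\|_0\le3$. Its fixed point is holomorphic in $(S,y)$.

We next solve \eqref{fix} formally. Fix $N\ge2$, any $S\in\C$, and $0<\varrho\le(2N+|S|)^{-1}$. Consider series in monomials $w^j\ell^le_q$, with $j,l\ge0$ and $q\in\mathbb Z$. The symbols $w$, $\ell$, $e_q$ stand for $e^{-S}$, $ws$, $w^{|q|}e^{qs}$, so that $e_qe_{q'}=w^{|q|+|q'|-|q+q'|}e_{q+q'}$. The \emph{degree} of a monomial is $j+l$. Define $\|\cdot\|_d$ as the weighted sum of the moduli of the coefficients. The weight is $\varrho^{\,j-\max(d-|q|,0)}$ if $j+|q|\ge d$, and $+\infty$ otherwise. Property (a) is checked on monomials.

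On the coefficient of $e_q$, the derivation $\p_s$ acts as $q+w\p_\ell$. In degrees less than $N$, the operator $w\p_\ell$ has norm at most $1/2$. Let $\mu\in\{-1,0,1\}$ and $d>|\mu|$. For $q\neq\mu$, the operator $\p_s-\mu$ has an inverse of norm at most $2$. For $q=\mu$, it has the right inverse $w^j\ell^l\mapsto w^{j-1}\ell^{l+1}/(l+1)$, of norm at most $1$ from $\|\cdot\|_d$ to $\|\cdot\|_{d-1}$.

The boundary conditions are restored by subtracting $e_\mu$ times the value at $s=\mu S$. Evaluation at $s=0$ sends $\ell$ to $0$ and $e_q$ to $w^{|q|}$, and increases no norm. Evaluation at $s=\pm S$ sends $\ell$ to $\pm Sw$ and $e_q$ to $w^{|q|\mp q}$, and does not increase $\|\cdot\|_0$. Hence (b) holds uniformly in $N$ and $S$. Modulo terms of degree at least $N$, equation \eqref{fix} therefore has a unique solution $X_N$ in the ball of radius $3$. The balls grow as $\varrho$ decreases, so $X_N$ is independent of $\varrho$, and thus holomorphic in $(S,y)$. Its values at $s=0,\pm S$ are functions $f_N(S,y,w)$, bounded by $3$ for $|w|<(2N+|S|)^{-1}$.

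Finally take $S$ in the sector and $\varrho=(2N+|S|)^{-1}\ge|e^{-S}|$. Replace the symbols by the functions they stand for. This operation increases none of the norms, and it commutes with products and with the integral operators. It turns the discarded terms into functions bounded by $C(|e^{-S}|/\varrho)^N$. So $X_N$ becomes an approximate fixed point of the first contraction, and it differs from the true one by at most
\[Ce^{2\Re S}\bigl((2N+|S|)e^{-\Re S}\bigr)^N.\]
For $\Re S$ large and $N\le e^{\Re S/4}$, this is at most $Ce^{-(N/2-2)\Re S}$.
\end{proof}

\paragraph{The flow near $\bar z$.}
Take two solutions given by lemma \ref{passage} which have the same value at $s=0$, lying on the cone. Choose an endpoint $(z_i,t_i)$ of each. The triples $(t_2-t_1,z_1,z_2)$ so obtained form a definable subset $\Gamma$ of the graph of $\Phi$.

Let $0<\delta\ll\tau\ll1$. Consider an extremal which starts within $\delta$ of $\bar z$ and avoids $\Sigma$ for $|t|\le\tau$. By \eqref{nf}, $d(b-a)/dt\asymp1$. So $a=b$ at a time $O(\delta)$, which we take as the origin of $s$ and $t$. For $s\ge0$ we have $|P|\asymp b$ and $(\log b)'=1+O(|P|)$, while $\int|P|\,ds=O(\tau)$. The same argument applies to $a$ for $s\le0$, and we get $|P(s)|\asymp|P(0)|e^{|s|}$.

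A point reached within time $\delta$ of the initial one has $|P|=O(\delta)$. If it corresponds to $s=\pm S$, then $|P(0)|e^S=O(\delta)$. The whole segment $[-S,S]$ therefore takes a time $O(\delta)$, and on it $|P|\le C\delta e^{|s|-S}$ and $|\xi|\le C\delta$. So this segment is one of the solutions of lemma \ref{passage}. Thus $\Gamma$ contains the graph of $\Phi$ for $|t|\le\delta$ over these initial points.

These initial points are dense near $\bar z$. Indeed, the flow preserves volume outside $\Sigma$. An extremal about to hit $\Sigma$ spends a time of order at least $\eps$ in $\{\rho<\eps\}$, and this set has local volume $O(\eps^m)$. Since $m\ge2$, Fubini's theorem shows that the initial points leading to $\Sigma$, forward or backward, have measure zero. By continuity of $\Phi$, its graph near $(0,\bar z)$ is the closure of $\Gamma$, which is definable.

Outside $\Sigma$ the flow is analytic. A compact extremal in $\Omega$ is covered by finitely many of these local descriptions. Composing them, we see that $\Phi$ is definable near every point of its domain. \qed

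\begin{remark}\label{lip}
Along an extremal leaving a simple point at $t=0$, system \eqref{nf} gives $b\asymp t$, $da/dt\le Ct$ and $d\eta/dt=O(t)$. As $a\ge0$, both $a$ and $\eta$ are $O(t^2)$. Hence $u(t)=u(0^+)+O(t)$.
\end{remark}

\subsubsection{Proof of theorem \ref{omin}}
The notation of this proof is independent of the control problem. The letters $C$ and $\kappa$ denote positive constants which may change. We use the following result.

\medskip\noindent\textbf{Lion's theorem} \cite{Li}. \emph{For each $k$, let $\mathcal F_k$ be an algebra of analytic functions on $\R^k$ containing the affine functions. Assume the family is stable under derivation, right composition with affine maps, and inversion of nowhere vanishing functions. If every system of $k$ equations from $\mathcal F_k$ has finitely many nondegenerate solutions, then all these functions are definable in one o-minimal structure.}
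\medskip

We shall show that any sequence of solutions has a subsequence lying in a connected set of solutions.

\paragraph{Towers.}
A nonzero vector $c\in\R^j$ has \emph{level} $l$ if $c_l$ is its last nonzero entry, and it is \emph{positive} if $c_l>0$. This orders $\R^j$. Shorter vectors are completed by zeros.

A \emph{tower} of height $0$ and \emph{width} $d$ consists of coordinates $y\in\C^d$, domains $D_0(\delta)=\{|y|<\delta\}$, and the algebra $\cC_0=\cB_0=\R\{y\}$. We put $t_0=1$. A tower of height $j$ is obtained from one of height $j-1$ by adding a \emph{scale} $T_j$, with real part $t_j$, of one of two kinds:
\begin{itemize}
\item[--] a \emph{free} scale is a new coordinate;
\item[--] a \emph{bound} scale, for $j\geq2$, is a function $T_j=\exp(c_j\cdot T+b_j)$. Here $b_j\in\cB_{j-1}$, and the vector $c_j\in\R^{j-1}$ is positive and larger than those of the earlier bound scales.
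\end{itemize}
Consider the points over $D_{j-1}(\delta)$ where $|\Im T_j|<\delta t_j$ and $t_{j-1}<\delta t_j$. Let $D_j(\delta)$ be the union of the components of this set which contain real points. Two functions are identified if they agree on some $D_j(\delta)$.

A holomorphic function $h$ on $D_j(\delta)$ belongs to $\cC_j^+$ if there are $A>0$, a tuple $\lambda$ of positive numbers, and \emph{approximants} $h_N(p,w)$, $N\ge2$, with the following properties. Each $h_N$ is holomorphic and bounded by $1/\varrho_N$ for
\[p\in D_{j-1}(\delta),\qquad|w|<\varrho_N:=(Ne^{t_{j-1}})^{-A}.\]
Its Taylor coefficients in $w$ belong to $\cC_{j-1}$. Finally,
\begin{equation}\label{app}
|h-h_N(p,e^{-\lambda T_j})|\le e^{-Nt_j}\quad\text{on }D_j(\delta),\text{ whenever }N\le e^{\delta t_j}.
\end{equation}
As before, an error $Ce^{-(\kappa N-C)t_j}$ suffices. The set $\cC_j^+$ is an algebra containing $\cC_{j-1}$. So is $\cC_j=\bigcup_{\mu\in\R}e^{\mu T_j}\cC_j^+$, whose elements are $O(e^{Ct_j})$.

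The \emph{truncation} of $h\in\cC_j^+$ is $h^\flat=h_2(\cdot,0)$, and $h-h^\flat=O(e^{-\kappa t_j})$. The proof of lemma \ref{lead} shows that it does not depend on the approximants. Let $\cB_j$ consist of the $h\in\cC_j^+$ with $h^\flat\in\cB_{j-1}$. Truncating such an $h$ down to height $0$ gives its \emph{principal part} $\bar h\in\R\{y\}$, and $h-\bar h\to0$ uniformly on $D_j(\delta)$ as $\delta\to0$.

A sequence of real points is \emph{separated} if $t_i/t_{i-1}\to\infty$ for all $i\geq1$. It is \emph{admissible} if in addition $y\to0$. The next three lemmas are proved together by induction on $j$.

\begin{lemma}\label{geo}
For small $\delta$ the following hold.
\begin{itemize}
\item[\rm(i)] Given $\delta'<\delta$, there is $C$ such that the ball of radius $e^{-Ct_{j-1}}$ about any point of $D_j(\delta')$ lies in $D_j(\delta)$. On this ball the gradients of the scales are at most $e^{Ct_{j-1}/2}$.
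\item[\rm(ii)] The real locus of $D_j(\delta)$ is connected, hence so is $D_j(\delta)$. It contains a separated sequence with any prescribed real $y$, $|y|<\delta$.
\item[\rm(iii)] Each real point of $D_j(\delta/2)$ is the origin of a holomorphic curve in $D_j(\delta)$, defined on a half-strip $\Re\tau\ge0$, $|\Im\tau|\le\kappa$, along which $T_j=T_j(0)e^\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
A bound scale $T_j$ is $O(e^{Ct_{j-1}})$ on $D_{j-1}(\delta)$. So (i) follows from Cauchy's estimates and induction.

Let $\theta$ be the vector field with $\theta y=0$, $\theta\log T_1=1$, and $\theta(T_i/T_{i-1})=0$ for the free scales with $i\ge2$. Put $L_i=\theta\log T_i$. We claim that $|L_{i-1}|\le C|L_i|$, that $L_i=O(t_i^{\,i})$, and that $L_i\ge L_{i-1}\ge1$ at real points.

For a free scale, $L_j=L_{j-1}$. Let $T_j$ be bound, and assume the claim below $j$. The function $b_j-\bar b_j$ is a sum of functions which are $O(e^{-\kappa t_i})$ on $D_i$, $i<j$. By (i) and Cauchy's estimates, $\theta b_j$ is small. For a positive vector $c$ of level $l<j$ we have
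\[\theta(c\cdot T)=c_lT_lL_l\,(1+O(\delta)),\]
which is large. Apply this to $c_j$, and to $c_i$ and $c_j-c_i$, where $T_i$ is the preceding bound scale. Since $L_{j-1}=L_i$, or $L_{j-1}=1$ if there is no such scale, the claim follows.

Along the real forward orbits of $\theta/L_j$, no ratio $t_i/t_{i-1}$ decreases. These orbits therefore stay in the domain, and $t_1\to\infty$ on them because $t_j\to\infty$. In complex time each $\log T_i$ has bounded speed, which gives (iii).

Now use $y$, $t_1$ and the free ratios as real coordinates. Consider the convex region where $|y|<\delta$, $t_1$ is large, and the free ratios lie in $(1/\delta,t_1)$. There, by induction, the ratios $t_i/t_{i-1}$ of the bound scales exceed $e^{\kappa t_1}t_1^{-j}$. So this region lies in $D_j(\delta)$. Every real forward orbit enters it, and taking the free ratios equal to $\sqrt{t_1}$ gives separated sequences. This proves (ii).
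\end{proof}

\begin{lemma}\label{lead}
Every nonzero $h\in\cC_j$ can be written uniquely as $e^{-\alpha\cdot T}g$, with $\alpha\in\R^j$, $g\in\cB_j$ and $\bar g\ne0$.
\end{lemma}
We call $\alpha$ the \emph{exponent} of $h$, and $\bar g$ its \emph{leading germ}.

\begin{proof}
Uniqueness is seen along separated sequences. For existence we may assume $h\in\cC_j^+$. Expand $h_N=\sum h_{N,\beta}w^\beta$, and for $\mu<N$ put $h^{[\mu]}=\sum_{\beta\cdot\lambda=\mu}h_{N,\beta}$. By induction, an element of $\cC_{j-1}$ which is $O(e^{-\kappa t_j})$ along all separated sequences is zero. Comparing two approximants in \eqref{app}, for increasing values of $\mu$, we see that $h^{[\mu]}$ depends only on $h$.

Suppose all the $h^{[\mu]}$ are zero. By connectedness they vanish on the whole of $D_{j-1}(\delta)$. For small $\delta$, $N\le e^{\delta t_j}$ and $\beta\ne0$, Cauchy's estimates give
\[|h_{N,\beta}\,e^{-(\beta\cdot\lambda)T_j}|\le e^{-(\beta\cdot\lambda)t_j/2}.\]
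Hence $|h|\le Ce^{-Nt_j/4}$. Choosing $N=\lfloor e^{\delta t_j}\rfloor$ gives $|h|\le C\exp(-e^{\delta t_j})$. On the half-strips of lemma \ref{geo}(iii), $h$ then decays faster than $\exp(-e^{K\Re\tau})$ for every $K$. By the Phragm\'en--Lindel\"of principle it vanishes there, so $h=0$.

Otherwise let $\mu$ be least with $h^{[\mu]}\ne0$, and take $N>\mu$. Remove from $h_N$ the finitely many terms with $\beta\cdot\lambda<\mu$; they cancel in \eqref{app}. What remains is a sum $\sum_\beta w^\beta g_{N,\beta}$ over the finitely many minimal elements of $\{\beta:\beta\cdot\lambda\ge\mu\}$. For $|w|<\varrho_N/2$, the $g_{N,\beta}$ are bounded by a fixed power of $1/\varrho_N$. Replace each factor $w^\beta$ by a new variable standing for $e^{-(\beta\cdot\lambda-\mu)T_j}$, or by $1$ if $\beta\cdot\lambda=\mu$. This shows that $e^{\mu T_j}h\in\cC_j^+$, with truncation $h^{[\mu]}$. Apply the induction hypothesis to $h^{[\mu]}$.
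\end{proof}

\begin{lemma}\label{ops}
The algebras $\cC_j^+$, $\cC_j$ and $\cB_j$ are stable under $\p_i=\p/\p y_i$. If $g$ is a tuple of elements of $\cB_j$ and $\Psi$ is analytic near $\bar g(0)$, then $\Psi\circ g\in\cB_j$. These operations commute with truncation.
\end{lemma}

\begin{proof}
By induction, a bound scale $T_j$ belongs to $\cC_{j-1}$. After increasing $A$, use the approximants $\p_ih_N-\p_iT_j\sum_l\lambda_lw_l\p_{w_l}h_N$ and $\Psi\circ g_N$. The estimates follow from lemma \ref{geo}(i) and Cauchy's inequalities. The Taylor coefficients lie in $\cC_{j-1}$ by induction.
\end{proof}

\paragraph{Hypersurfaces.}
From now on we omit the index $j$ when it is the height of the tower.

\begin{lemma}\label{hyp}
Let $g\in\cB$, with $\bar g(0)=0$ and $\p_1\bar g(0)\ne0$. There is a tower of the same height, denoted with primes, whose coordinates are the old ones except $y_1$. There is also a holomorphic map $\iota$ from it into $\{g=0\}$ which preserves these coordinates and has the following properties.
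\begin{itemize}
\item[\rm(i)] For each $\delta$, it sends some $D'(\delta')$ into $D(\delta)$.
\item[\rm(ii)] It pulls $\cC$ and $\cB$ back into $\cC'$ and $\cB'$. On principal parts it acts by restriction to $\{\bar g=0\}$.
\item[\rm(iii)] Each $T_i\circ\iota-T_i'$ belongs to $\cB'$ and has principal part zero.
\item[\rm(iv)] An admissible sequence in $\{g=0\}$ is eventually the image of an admissible sequence.
\end{itemize}
\end{lemma}

\begin{proof}
In height $0$ this is the implicit function theorem. In height $j$, apply the induction hypothesis to $g^\flat$, obtaining a map $\iota_-$. If $T_j$ is free, keep it as $T_j'$ and let $\iota_-$ preserve it. Otherwise put $T'_j=T_j\circ\iota_-$. By (ii) and (iii) for $\iota_-$, this is a bound scale with the same vector $c_j$.

Write $\iota_-p+\Delta$ for the point obtained by adding $\Delta$ to $y_1$, where $|\Delta|\le e^{-Ct'_{j-1}}$. By lemma \ref{geo}(i), this point stays in the domain and the variation $\tau(p,\Delta)$ of $T_j$ is at most $1$. For $h\in\cC_j^+$ set
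\[\tilde h_N(p,\Delta,w)=h_N\bigl(\iota_-p+\Delta,(w_le^{-\lambda_l\tau})_l\bigr).\]
Its Taylor coefficients in $(\Delta,w)$ lie in $\cC'_{j-1}$. At $w=e^{-\lambda T'_j}$ it approximates $h(\iota_-p+\Delta)$ within $e^{-N(t'_j-1)}$. We may use the same tuple $\lambda$ for $g$ and $h$.

On the disc in $\Delta$, both $\p_1g^\flat$ and $\p_1g$ are close to $\p_1\bar g(0)$. Moreover $g^\flat$ vanishes at $\Delta=0$, and $g-g^\flat=O(e^{-\kappa t_j})$. By Rouch\'e's theorem $g$ has a unique zero $\Delta(p)$ in the disc, and $\Delta(p)=O(e^{-\kappa t_j})$. Put $\iota(p)=\iota_-p+\Delta(p)$. This gives (i).

Likewise $\tilde g_N$ has a unique zero $\Delta_N(p,w)$ when $|w|$ is less than a suitable fixed power of $\varrho_N$. Its Taylor coefficients are polynomials in those of $\tilde g_N$ and in $1/(\p_1g^\flat\circ\iota_-)$, so they lie in $\cC'_{j-1}$. At $w=e^{-\lambda T_j'}$ it differs from $\Delta(p)$ by $O(e^{-N(t'_j-1)})$. Since $\p_1h=O(e^{Ct_{j-1}})$, the functions $\tilde h_N(p,\Delta_N,w)$ are approximants for $h\circ\iota$. The truncation of $h\circ\iota$ is $h^\flat\circ\iota_-$. Taking for $h$ the bound scales gives (iii). Then lemma \ref{ops} handles the factors $e^{\mu T_j}$, and (ii) follows.

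Along an admissible sequence in $\{g=0\}$ we have $g^\flat=O(e^{-\kappa t_j})$. A real change of $y_1$ of this size brings the sequence into $\{g^\flat=0\}$ and changes the scales by $o(1)$. Induction and the uniqueness of $\Delta(p)$ give (iv).
\end{proof}

\paragraph{Modifications.}
Fix an admissible sequence $p_\nu$; we pass to subsequences freely. A \emph{modification} is a finite succession of the following operations, through which a subsequence lifts to an admissible sequence:
\begin{itemize}
\item[--] adding a coordinate $y_i$, or permuting these coordinates;
\item[--] inserting a free scale at any position;
\item[--] passing to a hypersurface by lemma \ref{hyp}.
\end{itemize}
All of them pull $\cC$ and $\cB$ back into the corresponding algebras. For the first two this is immediate from the definitions. We use two constructions.

First, any $g\in\cB$ with $\bar g(0)=0$ and $\p_i\bar g(0)\ne0$ can be taken as a new coordinate in place of $y_i$. To do so, add a coordinate $y_i'$ and solve $g=y_i'$ for $y_i$.

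Second, let $U_\nu$ be a real sequence. Subtract from it multiples of the scales, from the largest down, for as long as the remainder is comparable to one of them. After extraction we obtain
\begin{equation}\label{greedy}
U_\nu=\gamma\cdot T(p_\nu)+(\text{a convergent sequence})\qquad\text{or}\qquad U_\nu=\gamma\cdot T(p_\nu)\pm T'_\nu,
\end{equation}
where $T'_\nu\to\infty$ can be inserted as a free scale.

\begin{lemma}\label{unif}
If $h\in\cC$ vanishes at every $p_\nu$, then $h$ vanishes identically on some modification.
\end{lemma}

\begin{proof}
Suppose not, and consider the modifications of least width $d$. On each of them $h=e^{-\alpha\cdot T}g$ has a leading germ $f=\bar g\ne0$. Since $g(p_\nu)=0$, we have $f(0)=0$.

\emph{Step 1: weights.} Given $\omega_1\ge\dots\ge\omega_k>0$, with $0\le k\le d$, put $\omega_i=0$ for $i>k$ and
\[\omega^{(i)}=(\omega_1,\dots,\omega_{i-1},\omega_i,\dots,\omega_i)\in\R^d.\]
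Say that $f$ is \emph{marked} by $(\omega_1,\dots,\omega_k)$ if two conditions hold for each $i\le k$. First, $\omega^{(i)}\cdot\gamma=1$ for some multi-index $\gamma$ with $\gamma_i\ge1$. Second, with analytic coefficients $a_{i\gamma}$,
\begin{equation}\label{mark}
y_i=\sum_{\omega^{(i)}\cdot\gamma\le1-\omega_i}a_{i\gamma}\,\p^\gamma f .
\end{equation}
The form of \eqref{mark} is preserved when a coordinate $y_l$ with $l>i$ is changed, because $\p_l$ has the least weight in $\omega^{(i)}$. For the same reason, a change of $y_i$ preserves the form of the operator on the right.

Given $\omega_1,\dots,\omega_{i-1}$, the first condition allows only finitely many values of $\omega_i$ above any positive bound. So among all markings on all modifications of width $d$ there is a lexicographically largest one, with $\omega_1$ compared first. Denote it by $\omega$ and its length by $k$. We claim that for $i\le k+1$:
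\begin{equation}\label{star}
\begin{gathered}
\text{if the leading germ $f$ on a modification of width $d$ is marked by $(\omega_1,\dots,\omega_{i-1})$,}\\
\text{then $\p^\gamma f(0)=0$ whenever $\omega^{(i)}\cdot\gamma<1$.}
\end{gathered}
\end{equation}
Argue by induction on $i$, and take a counterexample $\gamma$ of least length. Put $\sigma=\sum_{l<i}\omega_l\gamma_l$ and $q=\sum_{l\ge i}\gamma_l$. If $i>1$, the induction hypothesis gives $\sigma+q\omega_{i-1}\ge1$. If $i=1$, then $q\ge1$ because $f(0)=0$. In both cases $q\ge1$ and $\omega'=(1-\sigma)/q>\omega_i$, with $\omega'\le\omega_{i-1}$ if $i>1$. After permuting $y_i,\dots,y_d$ we have $\gamma_i\ge1$. Lower $\gamma_i$ by one. The corresponding derivative of $f$ vanishes at $0$ by minimality, so it can be taken as the coordinate $y_i$. Then $f$ is marked by $(\omega_1,\dots,\omega_{i-1},\omega')$, contradicting maximality. This proves \eqref{star}. Since $f\ne0$, it also shows that $k\ge1$.

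\emph{Step 2: the center.} Take a modification with marking $\omega$. For $i=1,\dots,k$ in turn, apply the operator in \eqref{mark} to $g$, and take the result as the new coordinate $y_i$. Its principal part is $y_i$, so $f$ is unchanged. At the end \eqref{mark} holds with $g$ in place of $f$, and with coefficients in $\cB$.

Write $y=(x,y'')$ with $x=(y_1,\dots,y_k)$. By minimality of $d$, we have $x_i(p_\nu)\ne0$ for large $\nu$. Apply \eqref{greedy} to $-\log|x_i(p_\nu)|$. In the second alternative, the hypersurface $x_i=\pm e^{-(\gamma\cdot T\pm T')}$ would give a modification of width $d-1$. So the first alternative holds, and $x_ie^{\mu_i\cdot T}$ has a nonzero limit for some positive vector $\mu_i$.

Put $g_\beta=\p_x^\beta g|_{x=0}$. If $\omega\cdot\beta<1$, then $\bar g_\beta=0$ by \eqref{star}. So $g_\beta$ is either zero or has a positive exponent $\alpha_\beta$. Let $c$ be the least of the finitely many positive vectors
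\[\mu_i/\omega_i\quad(i\le k),\qquad\alpha_\beta/(1-\omega\cdot\beta)\quad(\omega\cdot\beta<1,\ g_\beta\ne0),\]
and put $\eps=e^{-c\cdot T}$. Then $\xi_i=\eps^{-\omega_i}x_i$ converges along $p_\nu$ to some $\xi_i^*$. For $\omega\cdot\beta\le1$, the function $\eps^{\omega\cdot\beta-1}g_\beta$ belongs to $\cB$; call its principal part $F_\beta(y'')$. By the choice of $c$,
\begin{equation}\label{alt}
\xi^*\ne0,\quad\text{or}\quad F_\beta\ne0\ \text{ for some }\beta\text{ with }\omega\cdot\beta<1.
\end{equation}

\emph{Step 3: the blow up.} Add the coordinates $\xi-\xi^*$, and solve the equations $x_i=\eps^{\omega_i}\xi_i$ for $x$. This is a modification of width $d$. We claim that its leading germ is the germ at $(\xi^*,0)$ of
\[F(\xi,y'')=\sum_{\omega\cdot\beta\le1}F_\beta(y'')\,\xi^\beta/\beta!.\]
Follow a separated sequence with $(\xi,y'')$ fixed, and let $l$ be the level of $c$. Truncating $g$ and its derivatives to height $l$ causes errors smaller than every power of $\eps$. In height $l$, lemma \ref{geo}(i) applies to the segment from $(x,y'')$ to $(0,y'')$. So the scales $T_1,\dots,T_l$ vary by $o(1)$ along it, and each derivative of the truncated $g$ is bounded on it. Differentiating $\eps$ in $y''$ costs a factor $O(e^{Ct_{l-1}})=\eps^{-o(1)}$. Taylor's formula in $x$ therefore gives
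\[\eps^{\omega\cdot\gamma-1}\p^\gamma g=O(\eps^{-o(1)}),\qquad\text{and}\qquad \eps^{\omega\cdot\gamma-1}\p^\gamma g\to\p_\xi^\gamma F\ \text{ if $\gamma$ involves only $x$}.\]
Divide \eqref{mark}, written for $g$, by $\eps^{\omega_i}$. The terms with $\omega\cdot\gamma<1-\omega_i$ tend to zero, and they include all the terms involving $y''$. We get
\begin{equation}\label{mark2}
\xi_i=\sum_{\omega\cdot\gamma=\omega^{(i)}\cdot\gamma=1-\omega_i}\bar a_{i\gamma}(0,y'')\,\p_\xi^\gamma F .
\end{equation}
In particular $F\ne0$. Since $g/\eps\to F$, the claim follows from lemmas \ref{lead} and \ref{hyp}(iii).

Suppose $\xi_1^*=\dots=\xi^*_{i-1}=0$. By \eqref{mark2}, $F$ is marked by $(\omega_1,\dots,\omega_{i-1})$. Then \eqref{star} and \eqref{mark2} give $\xi_i^*=0$. Hence $\xi^*=0$, and $F$ is marked by $\omega$. Now \eqref{star} with $i=k+1$ gives $F_\beta=0$ for $\omega\cdot\beta<1$. This contradicts \eqref{alt}.
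\end{proof}

\paragraph{Back to Dulac functions.}
Consider the polynomials in $v\in\R^k$ and in functions $f(S(v),Y(v))$, where $f$ is a Dulac function, $S$ is a nonnegative polynomial, and $Y$ is a rational map into the cube with nowhere vanishing denominator. Let $\mathcal F_k$ consist of their quotients with nowhere vanishing denominators. These algebras have the stability properties in Lion's theorem, and they define all Dulac functions. By taking sums of squares, it suffices to show that such a polynomial $E$ has finitely many isolated zeros.

Let $v_\nu$ be distinct isolated zeros. Treat the coordinates of $v$, and the values of all the $S$ and $Y$ occurring in $E$, as independent unknowns. After extraction, each unknown converges or tends to $\pm\infty$. Applying \eqref{greedy} repeatedly, write each of them as $\gamma\cdot T+\text{const}+y_i$, with new coordinates $y_i\to0$. Then apply \eqref{greedy} to the logarithms of the scales just introduced, inserting further free scales. This gives $\log T_j=c_j\cdot T+\text{const}+y_{i}$, again with new coordinates. The vectors $c_j$ are positive and increasing, and they involve only scales below $T_j$. So we may declare the first scales bound. We obtain a tower with an admissible sequence, on which every unknown belongs to $\cC$.

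If $S$ converges, then $f(S,Y)\in\cC_0$. Otherwise its vector $\gamma$ is positive, of some level $j$, and $S\in\cC_{j-1}$. By definition \ref{dulac}, the functions $f_N(S,Y,we^{\gamma_jT_j-S})$ are approximants for $f(S,Y)$, with $\lambda=\gamma_j$. Thus $f(S,Y)\in\cC_j^+$.

Let $h\in\cC$ be the sum of the squares of $E$ and of the polynomial relations expressing $S$ and $Y$ in terms of $v$. By lemma \ref{unif}, $h$ vanishes on a modification. Then $v$ maps the connected real locus of some $D(\delta)$ into $\{E=0\}$, and the image contains infinitely many $v_\nu$. This is impossible, since they are isolated. \qed

\subsection{The case $\Sigma_+$}
Until the proof of theorem \ref{main}, we assume $m=2$ and (B). On $M\times\R$ put $\tilde F_0=F_0+\p_t$, $\tilde F_1=F_1$ and $\tilde F_2=F_2$. Let $\mathcal A(q)$ be the set attainable from $q$ by
\begin{equation}\label{ext}
\dot q=v_0\tilde F_0+v_1\tilde F_1+v_2\tilde F_2,\qquad v_0\ge\sqrt{v_1^2+v_2^2}.
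\end{equation}
Up to reparametrization, the trajectories of \eqref{ext} are the graphs of those of \eqref{Tmin}. Call a trajectory \emph{critical} if the endpoints $q_0,q_1$ of its graph satisfy $q_1\notin\operatorname{int}\mathcal A(q_0)$. Minimizers are critical, and so are the subarcs of a critical trajectory.

\begin{lemma}\label{closed}
The set of pairs with $q_1\in\operatorname{int}\mathcal A(q_0)$ is open. Hence criticality is preserved by limits and by time reversal.
\end{lemma}

\begin{proof}
By (B), system \eqref{ext} is bracket generating. The proof of Krener's theorem \cite[Chapter 8]{AS} gives a point $q$ arbitrarily close to $q_1$, reached from $q_1$ by a composition of backward flows which is a submersion in its positive time parameters. We may assume $q\in\mathcal A(q_0)$. The control steering $q_0$ to $q$ steers points near $q_0$ to points near $q$. By the submersion property, these can be steered to any point near $q_1$.
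\end{proof}

\begin{proposition}\label{plus}
An extremal of positive duration which meets $\Sigma_+$ has a noncritical projection. Moreover, near a point of the closure of $\Sigma_+$, the flow $\Phi$ is not definable in any o-minimal structure containing the restricted analytic functions.
\end{proposition}

\begin{proof}
We use the quantity $I=\rho H_{12}+H_1H_{02}-H_2H_{01}$, as in \cite{OR}. By \eqref{dh}, $\dot I=O(\rho)$. Near a point of $\Sigma_+$ we have $|I|\asymp\rho$. By Gronwall's lemma, $\rho$ stays comparable to its initial value for a fixed time.

An extremal through $\Sigma_+$ therefore stays in $\Sigma_+$ locally, with control $u=e$ and $|e|<1$. This is an interior control of \eqref{ext}. If the end-point map is not open at an interior control, the Goh condition \cite[Chapter 20]{AS} provides a nonzero covector annihilating the $\tilde F_i$ and their brackets. By (B) there is no such covector, so the projection is not critical.

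Now let $\rho(0)>0$ be small. The argument of $h$ has derivative $I/\rho^2$, of size $1/\rho(0)$. So the number of zeros of $H_1$ in a fixed time interval is finite but unbounded. This cannot happen in a definable family.
\end{proof}

\subsection{The limit case $\Sigma_0$}
Under (G), every point of $\Sigma_0$ lies in the closure of $\Sigma_+$, so the flow is not definable there either. The next theorem shows that this does not affect $V$.

\begin{theorem}\label{limit}
Assume {\rm(B)} and {\rm(N)}. An extremal of positive duration whose projection is critical meets neither $\Sigma_0$ nor $\Sigma_+$.
\end{theorem}

\begin{proposition}\label{GN}
Assumptions {\rm(B)} and {\rm(G)} imply {\rm(N)}.
\end{proposition}

Both proofs concern an extremal $z$ which meets $\Sigma_0$ and avoids $\Sigma_+$. Restricting it, and reversing time if necessary, we assume that it is defined on $[0,\tau]$ with $z(0)\in\Sigma_0$. At almost every time where $h=0$ we also have $\dot h=0$, and \eqref{dh} then gives $|u|=1$ because $z\notin\Sigma_+$. So $|u|=1$ almost everywhere.

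Rotate $(F_1,F_2)$ so that $e=(1,0)$ at $z(0)$. At this point $H_{01}=0$ and $H_{12}=-H_{02}=:\beta\ne0$. By \eqref{dh},
\[\dot\rho=-\beta u_2+O(t),\qquad\dot H_1=-\beta u_2+O(t),\qquad\dot H_2=-\beta(1-u_1)+O(t).\]
Thus $\rho-H_1=O(t^2)$, and $H_2^2=(\rho-H_1)(\rho+H_1)=O(t^3)$. The third equation gives $\int_0^t(1-u_1)=O(t^{3/2})$. Since $|u-e|^2=2(1-u_1)$, we conclude that
\begin{equation}\label{mean}
\int_0^t|u-e|=o(t),\qquad\rho(t)=o(t).
\end{equation}
Only the inequality $|u-e|^2\le2(1-u_1)$ is needed here, so \eqref{mean} holds for every extremal leaving $\Sigma_0$.

\subsubsection{Proof of theorem \ref{limit}}
By proposition \ref{plus} we may assume that $z$ avoids $\Sigma_+$, and we must show that the arc above is not critical. Let $\bar q$ be its graph, with control $\bar v=(1,u)$. Let $\tilde z=(z,-H_0-\rho)$ be the corresponding covector on $M\times\R$.

Consider the variations of $\bar v$ obtained by rotating $u(t)$ and multiplying $\bar v(t)$ by a positive factor. They are admissible for \eqref{ext} and two-sided. The covectors annihilating their first order effect on the endpoint correspond exactly to the stationary lifts. By (N), these effects fill the hyperplane $\ker\tilde z(\tau)$. We can therefore choose a smooth $n$-parameter family of such variations, supported in some $[\tau_0,\tau]$ with $\tau_0>0$, whose first order effects span this hyperplane.

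Take coordinates $(q',q'')\in\R^n\times\R$ centered at $\bar q(\tau)$, with $dq''=\tilde z(\tau)$ at that point. Let $q$ be near $\bar q(\tau_0)$ and let $q'$ be small. By the implicit function theorem, a member of the family steers $q$ to a point $(q',\Psi(q,q'))$, where $\Psi$ is smooth. The function $\varphi=\Psi(\cdot,0)$ vanishes at $\bar q(\tau_0)$, and its differential there is $\tilde z(\tau_0)$. It suffices to find a path in $\mathcal A(\bar q(0))$, close to $\bar q(\tau_0)$, on which $\varphi$ takes both signs. The intermediate value theorem then shows that all small $(q',q'')$ are attainable.

Let $\varphi_s$ be the pull-back of $\varphi$ to time $s$ by the flow of $\bar v$. For $|\vartheta|\le1$ and small $t$, replace $\bar v$ on $[0,t]$ by the admissible control
\[v(s)=\bigl(1+|\vartheta|^{3/2},\ 1,\ \vartheta\cos(\pi s/t)\bigr).\]
Let $q$ be the new trajectory, and put $W(s)=\int_0^s(v-\bar v)$. Then
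\[\varphi(q(\tau_0))=\int_0^t\sum_i\dot W_i(s)\,(\tilde F_i\varphi_s)(q(s))\,ds .\]
At $\bar q(s)$ the three functions $\tilde F_i\varphi_s$ equal $-\rho$, $H_1$ and $H_2$, which are $o(t)$ by \eqref{mean}. In coordinates, $q(s)-\bar q(s)=\sum_jW_j(s)\tilde F_j(\bar q(0))+O(t^2)$. With $M_{ji}=(\tilde F_j\tilde F_i\varphi_0)(\bar q(0))$ we get
\[\varphi(q(\tau_0))=\sum_{i,j}M_{ji}\int_0^tW_j\dot W_i\,ds+o(t^2).\]
By \eqref{mean}, we may replace $\bar v$ by $(1,1,0)$ in this formula. Moreover $M_{20}-M_{02}=-H_{02}(z(0))=\beta$. Hence
\[\lim_{t\to0}\ t^{-2}\varphi(q(\tau_0))=\frac{2\beta}{\pi^2}\,\vartheta|\vartheta|^{3/2}+\frac{M_{00}}2|\vartheta|^3 .\]
Fix a small $\vartheta_0>0$, and then a small $t$. As $\vartheta$ runs over $[-\vartheta_0,\vartheta_0]$, the point $q(\tau_0)$ describes the required path. \qed

\subsubsection{Proof of proposition \ref{GN}}
Let $z^*$ be a stationary lift, and mark by a star the functions evaluated along it. The function $\rho^*=u\cdot h^*$, which may have either sign, equals a constant minus $H_0^*$. It is therefore Lipschitz and satisfies the first equation of \eqref{dh}. Also $h^*=\rho^*u$. By \eqref{mean},
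\[\rho^*(t)=\rho^*(0)+H_{01}^*(0)\,t+o(t).\]

Suppose one of these two coefficients is nonzero. Then $\rho^*$ has constant sign for small $t>0$, so one of $\pm z^*$ is an extremal there. It cannot start on $\Sigma_0\cup\Sigma_+$, since $\rho^*$ is not $o(t)$. So it starts outside $\Sigma$ or on $\Sigma_-$, and $u-e=O(t)$ by remark \ref{lip}. Along $z$ we then have $\dot\rho=O(t)$, hence $H_2=\rho u_2=O(t^3)$. On the other hand,
\[\zeta=(H_{12}+H_{02})(H_{12}-H_{02})-H_{01}^2,\]
so (G) gives $H_{12}+H_{02}=ct+O(t^2)$ with $c\ne0$. As $1-u_1=O(t^2)$, we obtain $\dot H_2=ct+O(t^2)$. This is a contradiction.

Therefore $h^*(0)=0$, $H^*_{01}(0)=0$ and $H_2^*=o(t)$. By \eqref{dh} and \eqref{mean}, the last relation gives $H^*_{02}(0)+H^*_{12}(0)=0$. Thus $z^*(0)-\beta^{-1}H_{12}^*(0)\,z(0)$ annihilates the five fields in (B), and so it is zero. \qed

\subsubsection{Proof of theorem \ref{main}}
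Choose a Riemannian metric. Let $\mathcal E$ be the set of $(t_f,z(0))$, where $z$ is an extremal on $[0,t_f]$ with $|z(0)|=1$ whose projection is a minimizer for a pair of $Z'$.

By (C) and the linearity of the adjoint equation, these extremals stay in a compact set of nonzero covectors. From any sequence of them we can extract one which converges uniformly, with weakly converging controls. The limit is an extremal, because the identity $\int(\rho-u\cdot h)\,dt=0$ passes to the limit. In case (I) this limit lies in $\Omega$. In case (II) it has positive duration, since $Z$ avoids the diagonal, and its projection is critical by lemma \ref{closed}. So it lies in $\Omega$ by theorem \ref{limit}.

The closure of $\mathcal E$ is thus a compact subset of the domain of $\Phi$. Enlarge it to a compact subanalytic set $\mathcal E'$ in this domain, on which $t\ge0$. Let $\pi:T^*M\to M$ be the projection, and put
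\[V'(x_0,x_f)=\min\{t:\ (t,z)\in\mathcal E',\ \pi(z)=x_0,\ \pi(\Phi(t,z))=x_f\},\]
with $\min\emptyset=+\infty$. This function is definable by theorem \ref{flow}. We have $V'\ge V$, with equality on $Z'$. Hence $Z'=Z\cap\{V'\le\bar t\}$ and $V|_{Z'}$ are definable.

The minimizers are the curves $s\mapsto\pi(\Phi(s,z))$, $0\le s\le t$, for the $(t,z)\in\mathcal E'$ achieving the minimum. They form a definable family, and equality of two of them is a definable relation. The last assertion follows from theorem \ref{omin} and from definable choice, uniform finiteness and Whitney stratification in o-minimal structures \cite{DM}. \qed

\begin{remark}
In case (II) we make no claim at the diagonal. For $m\ge3$ we make no claim when $\Sigma$ has points which are not simple.
\end{remark}

We end with two examples. The first shows that divergent expansions already occur for mechanical systems.

\begin{example}\label{ex1}
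Consider $\ddot q_1=u_1$, $\ddot q_2=u_2$, $\ddot q_3=u_3+g(\dot q_2)$, where $g(v)=1/(1+v^2)$. Start at rest at the origin, and apply $u=(t,\eps,0)/\sqrt{t^2+\eps^2}$ on $[0,1]$. This control is the unique maximizer of a linear function of $(q_1,q_2,\dot q_1,\dot q_2)(1)$. Since this subsystem can wait at the origin, the control is time optimal. Put $S=\operatorname{arsinh}(1/\eps)$ and $\ell=\eps S$. Repeated integration by parts gives, as $\eps\to0^+$,
\[\dot q_3(1)=\eps\int_0^Sg(\eps s)\cosh s\,ds\ \sim\ \sum_{j\ge0}\eps^{2j}g^{(2j)}(\ell)-\sqrt{1+\eps^2}\,\sum_{j\ge0}\eps^{2j+1}g^{(2j+1)}(\ell).\]
The terms free of $\ell$ form the series $\sum(-1)^j(2j)!\,\eps^{2j}$. So this curve in the level set $\{V(0,\cdot)=1\}$ has a divergent expansion in $\eps$ and $\eps\log\eps$.
\end{example}

The second shows that (N) cannot be removed from theorem \ref{main}, even under assumption (A) of \cite{OR}.

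\begin{example}\label{ex2}
On $\R^4$ consider the complete system
\[\dot x_1=1-u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1+x_2,\qquad\dot x_4=1-x_3^2-x_2(1-u_1).\]
Here $F_{01}=\p_3$ and $F_{02}=\p_4-\p_3$, so $F_1,F_2,F_{01},F_{02}$ is a frame. Let $Z$ be a small closed ball around the pair $(0,(0,0,0,1))$, and let $\bar t=2$. We show that $V|_{Z'}$ is not definable in any o-minimal structure.

For $a>6(\alpha_1-\alpha_0)^2$, let $J(a,\alpha_0,\alpha_1)$ be the minimum of $\int_0^1\xi^2$ under the constraints
\[\xi(0)=\alpha_0,\qquad\xi(1)=\alpha_1,\qquad\dot\xi(0)=\dot\xi(1)=0,\qquad\tfrac12\textstyle\int_0^1\ddot\xi^2\le a .\]
The condition on $a$ says that the inequality can be satisfied strictly. We claim that
\[J(a,\alpha_0,\alpha_1)=\lim_{\eps\to0^+}\eps^{-2}\Bigl(V\bigl((0,0,\eps\alpha_0,0),(\eps^2a,0,\eps\alpha_1,1)\bigr)-1\Bigr).\]
A trajectory of duration $t_f\le2$ between these points has $\int u_2^2\le2\int(1-u_1)=2\eps^2a$. Put $\xi=\alpha_0+\eps^{-1}\int x_2$. Then $x_3=\eps\xi+O(\eps^2)$ and $t_f=1+\eps^2\int\xi^2+O(\eps^3)$. Weak compactness gives the lower bound.

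Conversely, take a smooth, nearly optimal $\xi$ with $\kappa=a-\frac12\int\ddot\xi^2>0$. The control $u_2=\eps\ddot\xi$, $u_1=1-\eps^2(\ddot\xi^2/2+\kappa)$ is admissible for small $\eps$. By the implicit function theorem, changes of size $O(\eps)$ in the duration, in $\kappa$ and in the final value of $\xi$ make it reach the target exactly. This gives the upper bound.

If $V|_{Z'}$ were definable, then so would be the function
\[\inf_a\,(a+2\omega^4J)=\min_\xi\ \tfrac12\int_0^1\bigl(\ddot\xi^2+4\omega^4\xi^2\bigr),\qquad\omega>0,\]
where only the boundary conditions are imposed on the right. This is a quadratic form in $(\alpha_0,\alpha_1)$. Its mixed coefficient is, up to sign, $\xi'''(0)$, where $\xi$ solves $\xi^{(4)}+4\omega^4\xi=0$ with $(\alpha_0,\alpha_1)=(0,1)$. It vanishes exactly when $\xi$ is a multiple of $\sin\omega t\,\sinh\omega t$, that is, when $\tan\omega=-\tanh\omega$. These values of $\omega$ form an infinite discrete set, which contradicts o-minimality.
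\end{example}

\end{document}
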